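# A Short Proof of Linear Stability for Constrained Shrinking Dimer Dynamics with Projected Endpoint Forces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the theorem of Zhang and Du that the linearly stable steady states of the constrained shrinking dimer dynamics (CSDD) are the constrained index-1 saddle points, paired with their unstable directions. We give a short proof in which a single symmetric operator decides stability. No derivative of the tangent projection is calculated and nothing is diagonalized. The proof covers $C^3$ energies on Hilbert spaces, smooth regular equality constraints and a nondegenerate law for the dimer length. Stability is meant spectrally, with the dimer center perturbed tangentially. For nonlinear constraints we make one correction: the force at each end of the dimer is first projected at that end. Some correction is necessary, since the theorem as printed fails for a quadratic constraint in $\mathbb R^3$. We also determine the constraints for which the printed version holds for all energies.

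**Keywords:** Constrained saddle point, shrinking dimer dynamics, linear stability, projected Hessian, Lagrange multiplier

## 1. Introduction

Transition states in chemical reactions and phase transformations are index-1 saddle points of an energy, and they often have to be computed subject to constraints. Among the methods that start from a single initial state are the dimer method [3], the gentlest ascent dynamics [2] and the shrinking dimer dynamics [10]. Zhang and Du [11] extended the last of these to equality constraints. Their main result, [11, Theorem 2.3], identifies the linearly stable steady states of the resulting system, the CSDD, with the constrained index-1 saddle points.

The argument in [11] uses an invariance lemma and a lemma on steady states. It then states the Jacobian without derivation and lists the eigenvalues of its diagonal blocks. Detailed proofs were later given for related systems that use exact Hessians and allow any index. Yin, Huang and Zhang [9], Liu, Xie and Yuan [6], and Du and Shi [1] differentiate the projected gradient at a general point and assemble the Jacobian there. They then specialize to a steady state and analyze each diagonal block in an eigenbasis. These steps remain when the index is one. Hu and Grazioli [4] first develop the geometry of a Grassmann bundle. Lin, Yin and Zhang [5], working on quotient manifolds, combine the spectral theorem, separate decay estimates for position and orientation, and variation of constants.

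The purpose of this paper is to give a complete proof without these steps. It rests on two observations.

First, with the Lagrange multiplier fixed at its steady value, the projected force becomes a product with one vanishing factor. Only that factor has to be differentiated.

Second, the tangential linearization of the rotation equation is that of the translation equation, shifted by one of the latter's own eigenvalues. Stable translation therefore forces stable rotation. But stability of the translation equation is precisely the index-1 condition, so no eigenvalues need to be listed or ordered. The proof also needs no invariance lemma, and it applies unchanged to unbounded Hessians, continuous spectrum and infinitely many constraints.

The ingredients are known. The triangular form of the linearization goes back at least to E and Zhou [2]. The shift can be read off the blocks displayed in [11]. Fixing the multiplier is a standard device in constrained optimization [7, Chapter 12]. Our contribution is to use these facts to remove the other calculations.

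One correction to the statement is needed. In [11], the two endpoint forces are projected only at the center of the dimer, so their difference misses the curvature of the constraint. As remarked in [9, Section 2.3], the curvature term may be dropped on a sphere but not in general. We therefore take differences of the projected force, as suggested in [6, Remark 3.1]. For linear constraints this changes nothing.

Section 2 contains the formulation and the whole proof. Section 3, which that proof does not use, treats the system as printed in [11]. There we give a counterexample and prove the printed theorem for every constraint for which it is true for all energies.

## 2. Constrained Shrinking Dimer Dynamics and Its Stability

### 2.1. Constrained saddle points

Let $\mathcal H$ be a real Hilbert space, densely and continuously embedded in a Hilbert space $\mathcal L$, so that $\mathcal H\subset\mathcal L\subset\mathcal H'$. We write $y^Th$ for the duality pairing, which extends the inner product of $\mathcal L$. Unit vectors are those with $v^Tv=1$. On a first reading, one may take all three spaces to be $\mathbb R^n$.

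Let $E$ be a $C^3$ energy on $\mathcal H$, with force $F=-\nabla E$ and Hessian $H_E$. The constraint is $G(x)=0$, where $G$ is differentiable with values in a Hilbert space $\mathcal B$. We assume that it is smooth and regular in the following sense. Near the constraint set, $G'(x)=N(x)^T$ for bounded operators $N(x):\mathcal B\to\mathcal H$ that are $C^2$ in $x$, and $N^TN$ is invertible. The Hessian of $G$ is $H_G[v,h]=(N'(x)v)^Th$. The tangent projection and the projected force are

$$
P(x)=I-N(N^TN)^{-1}N^T,\qquad f(x)=P(x)F(x). \tag{1}
$$

The projection is symmetric and acts on both $\mathcal H$ and $\mathcal H'$. It satisfies $PN=0$, and $I-P$ maps $\mathcal H'$ into $\mathcal H$.

For spaces $X\subset X'$, we call an operator $M:X\to X'$ *stable* if, after complexification, $z-M$ is bijective whenever $\operatorname{Re}z\ge0$. For a matrix, this means that all eigenvalues have negative real parts.

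A point $x^*$ with $G(x^*)=0$ is *critical* if $f(x^*)=0$, or equivalently if $\nabla E(x^*)=N(x^*)\eta$ for some $\eta\in\mathcal B$. At such a point we write $P=P(x^*)$, $\mathcal T=P\mathcal H$ and $\mathcal T'=P\mathcal H'$. With $\eta$ held fixed, we set

$$
\Lambda(x)=E(x)-\eta^TG(x),\qquad S=P\,\nabla^2\Lambda(x^*),\qquad \hat H=S|_{\mathcal T}. \tag{2}
$$

The symmetric operator $\hat H:\mathcal T\to\mathcal T'$ is the *projected Hessian*.

If $u\in\mathcal T$ is a unit eigenvector of $\hat H$, then by symmetry $\hat H$ maps $\mathcal T_u=\{y\in\mathcal T:u^Ty=0\}$ into $\mathcal T_u'=\{h\in\mathcal T':u^Th=0\}$. We call $x^*$ an *index-1 saddle point* if there is such a $u$ whose eigenvalue is negative and for which $-\hat H|_{\mathcal T_u}$ is stable. That eigenvalue is then simple and is the only negative one. In finite dimensions this is the usual condition: on the tangent space, one eigenvalue is negative and all others are positive.

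### 2.2. Formulation of the dynamics

Fix $\alpha\in[1,2]$. A dimer with center $x$, orientation $v$ and length $l\ge0$ has endpoints

$$
x_1=x+(\alpha-1)lv,\qquad x_2=x-(2-\alpha)lv .
$$

We use the forces

$$
\hat F_i=P(x)f(x_i),\qquad i=1,2, \tag{3}
$$

and put $\hat F_\alpha=(2-\alpha)\hat F_1+(\alpha-1)\hat F_2$ and $D=(\hat F_1-\hat F_2)/l$. With constants $\mu_1,\mu_2,\mu_3>0$, the CSDD reads

$$
\begin{cases}
\mu_1\dot x=(I-2vv^T)\hat F_\alpha,\\
\mu_2\dot v=(I-vv^T)D+N(x)\beta,\\
\mu_3\dot l=-E_l'(l),
\end{cases}
\qquad \beta=-\mu_2(N^TN)^{-1}H_G[v,\dot x]. \tag{4}
$$

In $\beta$, the symbol $\dot x$ stands for the value given by the first equation. The sign of $\beta$ is the one that keeps $v$ tangent. In this section we use only that $\beta$ is differentiable and vanishes when $\hat F_\alpha$ does.

We assume that $E_l$ is $C^2$, that $E_l'$ vanishes exactly at $0$, and that $\kappa=E_l''(0)>0$. The proof in [11] uses these properties too, and they hold for $E_l=l^2/2$.

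Since $x=(2-\alpha)x_1+(\alpha-1)x_2$, Taylor's formula gives, for small $l$,

$$
\hat F_\alpha=f(x)+O(l^2),\qquad
D=P(x)\int_{\alpha-2}^{\alpha-1}f'(x+\tau lv)\,v\,d\tau . \tag{5}
$$

The remainder is locally uniform in $(x,v)$. The second formula defines $D$ at $l=0$ and shows that the right-hand side of (4) is $C^1$ there.

As in [11], steady states are sought among the *compatible* states, namely those with

$$
G(x)=0,\qquad N(x)^Tv=0,\qquad v^Tv=1 . \tag{6}
$$

A steady state is *linearly stable* if the Jacobian $J$ of (4) is stable as an operator

$$
J:\ \mathcal T\times\mathcal H\times\mathbb R\ \to\ \mathcal T'\times\mathcal H'\times\mathbb R .
$$

Thus the center is perturbed tangentially, while the orientation and the length are perturbed freely. Normal displacements of the center must be excluded, because they put $0$ in the spectrum at every steady state. The same is true of the Jacobian displayed in [11].

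### 2.3. Analysis of stable equilibria

**Theorem 2.1.** *Under the assumptions of Sections 2.1 and 2.2, a compatible state $(x^*,v^*,l^*)$ is a linearly stable steady state of (4), with the forces (3), if and only if*

1. *$x^*$ is an index-1 saddle point of $E$ subject to $G=0$;*
2. *$v^*$ is an eigenvector of $\hat H$ for its only negative eigenvalue;*
3. *$l^*=0$.*

**Proof.** At a steady state, the third equation gives $l^*=0$. The first then gives $f(x^*)=0$, since a reflection is invertible. Conditions 1 and 3 give the same two equalities, so we assume them throughout.

*Linearization.* As $P(x)N(x)=0$, we have

$$
f(x)=-P(x)\nabla\Lambda(x),\qquad \nabla\Lambda(x^*)=0 .
$$

Where one factor of a product vanishes, only that factor needs to be differentiated. Hence $f'(x^*)=-S$. By the same rule and (5), the derivative of the first right-hand side of (4) in the direction $(y,w,s)$, with $y\in\mathcal T$, is $-Ay$, where

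$$
A=(I-2v^*v^{*T})\hat H .
$$

At $(x^*,v,0)$ we have $\beta=0$, so the second right-hand side is

$$
g(v)=\rho(v)v-Sv,\qquad \rho(v)=v^TSv . \tag{7}
$$

The state is therefore steady exactly when $\hat Hv^*=\lambda v^*$, where necessarily $\lambda=\rho(v^*)$. Condition 2 also gives this equality, so we assume it too.

Now $g'(v^*)=\lambda-\bar A$, where $\bar Aw=Sw-(\rho'(v^*)w)v^*$. The operator $\bar A$ takes values in $\mathcal T'$. It equals $A$ on $\mathcal T$, because there $\rho'(v^*)w=2v^{*T}\hat Hw$. The linearized system is thus

$$
\mu_1\dot y=-Ay,\qquad
\mu_2\dot w=(\lambda-\bar A)w+K(y,s),\qquad
\mu_3\dot s=-\kappa s, \tag{8}
$$

with a linear map $K$ whose form does not matter.

The operator $A=\hat H-2\lambda v^*v^{*T}$ is symmetric, and $-A$ acts as $\lambda$ on $v^*$ and as $-\hat H$ on $\mathcal T_{v^*}$. So conditions 1 and 2 say exactly that $-A$ is stable. It remains to show that $J$ is stable if and only if $-A$ is. Let $\operatorname{Re}z\ge0$.

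*Sufficiency.* If $-A$ is stable, its eigenvalue $\lambda$ is negative, so $\zeta=\mu_2z-\lambda$ has positive real part. By (8), the equation $(z-J)(y,w,s)=h$ is solved uniquely by substitution. The unknowns $s$, $y$, $(I-P)w$ and $Pw$ are found in this order by inverting

$$
\mu_3z+\kappa,\qquad \mu_1z+A,\qquad \zeta,\qquad \zeta+A .
$$

Hence $J$ is stable.

*Necessity.* If $J$ is stable, the first component of $z-J$ shows that $\mu_1z+A$ maps $\mathcal T$ onto $\mathcal T'$. This operator is symmetric for the bilinearly extended pairing. A vector in its kernel thus annihilates its range $\mathcal T'$, and so is zero. Hence $-A$ is stable. $\square$

## 3. The CSDD with Projection at the Center Only

In place of (3), the system printed in [11, (15)–(17)] uses

$$
\hat F_i=P(x)F(x_i),\qquad i=1,2. \tag{9}
$$

For linear constraints $P(x)$ is constant, so (9) and (3) coincide and Theorem 2.1 applies directly.

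In general, (5) still holds, with $F'$ in place of $f'$ in the integral. The only resulting change in the linearization is that $S$ is replaced by $PH_E(x^*)$ in (7), and that $K$ is different. On $\mathcal T$ we have

$$
PH_E(x^*)=\hat H+C(x^*,\eta),\qquad
C(x,b):=P(x)\,\nabla^2(b^TG)(x)\big|_{P(x)\mathcal H}. \tag{10}
$$

### 3.1. Perturbations that preserve compatibility

The statement in [11] could also be read with a weaker notion of stability, which admits only perturbations satisfying the linearization of (6). We treat both readings. At a steady state, let $X_0$ consist of those $(y,w,s)\in\mathcal T\times\mathcal H\times\mathbb R$ with

$$
N^Tw+H_G[v^*,y]=0,\qquad v^{*T}w=0 . \tag{11}
$$

Let the same equations define $X_0'$ in $\mathcal T'\times\mathcal H'\times\mathbb R$.

**Lemma 3.1.** *With either (3) or (9), the Jacobian $J$ maps $X_0$ into $X_0'$. With (3), Theorem 2.1 remains true if linear stability is taken to mean stability of $J:X_0\to X_0'$.*

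**Proof.** Regard $\dot x$ and $\dot v$ as functions of the state. Since $N^TD=0$, they satisfy

$$
\mu_2\big(N^T\dot v+H_G[v,\dot x]\big)=-(v^TD)\,N^Tv,
$$

$$
\mu_2\,v^T\dot v=(1-v^Tv)\,v^TD+\beta^TN^Tv .
$$

At the steady state, $N^Tv$ and $1-v^Tv$ vanish, and so do their derivatives in any direction in $X_0$. As $\dot x=\dot v=0$ there, differentiating the two identities shows that $JX_0\subset X_0'$.

By (11), $(I-P)w$ is determined by $y$. We may therefore use $(y,Pw,s)\in\mathcal T\times\mathcal T_{v^*}\times\mathbb R$ as coordinates on $X_0$, and likewise on $X_0'$. In these coordinates the linearized system has the triangular form (8), with middle block $g'(v^*)|_{\mathcal T_{v^*}}$. For the forces (3), this block is $(\lambda-A)|_{\mathcal T_{v^*}}$. The sufficiency and necessity arguments of Theorem 2.1 now apply, with the step for $(I-P)w$ omitted. $\square$

### 3.2. A counterexample with a quadratic constraint

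In $\mathbb R^3$, with coordinates $(p,q,r)$, take

$$
G=r+2p^2,\qquad E=\tfrac12(q^2-p^2)+G .
$$

The only constrained critical point is the origin. There $\eta=1$, $\mathcal T=\operatorname{span}(e_1,e_2)$ and

$$
\hat H=\operatorname{diag}(-1,1),\qquad \hat H+C=\operatorname{diag}(3,1).
$$

So the origin is an index-1 saddle point with unstable direction $e_1$.

With the forces (9), the steady orientations are $\pm e_1$ and $\pm e_2$. At $v^*=\pm e_1$, the vector $(0,e_2,0)\in X_0$ is an eigenvector of $J$ with eigenvalue $(3-1)/\mu_2>0$. At $v^*=\pm e_2$ we have $A=-I$, so that $\mu_1\dot y=y$. The printed system thus has no linearly stable steady state in either sense.

### 3.3. The range of validity of the printed theorem

Call the constraint *flat* if $C(x,b)=0$ for all $b\in\mathcal B$ and all $x$ with $G(x)=0$. Call it *umbilic* if each such $C(x,b)$ is a multiple of the identity. Linear constraints are flat, and the sphere $x^Tx=1$ is umbilic.

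**Proposition 3.2.** *Fix $G$ and $E_l$ as in Section 2, and use the forces (9). The equivalence in Theorem 2.1 holds for every $C^3$ energy if and only if the constraint is flat. With stability tested only on $X_0$, it holds for every $C^3$ energy if and only if the constraint is umbilic.*

**Proof.** The analysis of (7) used only that $S$ takes values in $\mathcal T'$ and equals $\hat H$ on $\mathcal T$. If $C=0$, then $PH_E(x^*)$ has both properties by (10), so the proof of Theorem 2.1 applies.

If $C=cI$, then on $\mathcal T$ the field $g$ changes by $-c(1-v^Tv)v$. This term vanishes on unit vectors, and its derivative at $v^*$ vanishes on $\mathcal T_{v^*}$. The steady states and the diagonal blocks in Lemma 3.1 are therefore unchanged.

For the converses, take $x^*$ with $G(x^*)=0$, a vector $b\in\mathcal B$ and a unit tangent vector $u$ at $x^*$. Define

$$
E(x)=b^TG(x)+\tfrac12\big\|(I-uu^T)(x-x^*)\big\|_{\mathcal H}^2-\tfrac12\big(u^T(x-x^*)\big)^2 .
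$$

Then $x^*$ is critical with $\eta=b$, and $\hat Hu=-u$. On $\mathcal T_u$ the bilinear form of $\hat H$ is the inner product of $\mathcal H$, so $-\hat H|_{\mathcal T_u}$ is stable by the Lax–Milgram theorem. Thus $(x^*,u,0)$ satisfies conditions 1–3.

If the constraint is not umbilic, choose $x^*$, $b$ and $u$ so that $u$ is not an eigenvector of $C=C(x^*,b)$. Then $g(u)=-(I-uu^T)Cu\ne0$, and the state is not steady.

If it is umbilic but not flat, choose $x^*$ and scale $b$ so that $C=2I$. Then $g(tu)=(t^3-t)u$, so $(0,u,0)$ is an eigenvector of $J$ with eigenvalue $2/\mu_2>0$. $\square$

In finite dimensions, one part of the printed theorem holds for all regular constraints. Its proof is a classical continuity argument for inertia, cf. [8].

**Proposition 3.3.** *Let $\mathcal H$ be finite dimensional, keep the assumptions of Section 2, and use the forces (9). If $(x^*,v^*,l^*)$ is a linearly stable steady state in either sense, then $l^*=0$ and $x^*$ is an index-1 saddle point.*

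**Proof.** As before, $l^*=0$ and $x^*$ is critical. Let $R=I-2v^*v^{*T}$ on $\mathcal T$. The first component of the linearized system shows that $t+R\hat H$ is onto for every $t\ge0$. Hence the symmetric matrices $tR+\hat H$ are all nonsingular, and their number of negative eigenvalues does not depend on $t$. For large $t$ this number is the same as for $R$, namely one. Taking $t=0$ gives the claim. $\square$

## 4. Conclusion

In this paper, the linear stability of the CSDD with projected endpoint forces has been reduced to that of one symmetric operator, $-(I-2v^*v^{*T})\hat H$. Fixing the Lagrange multiplier gives this operator at once, and its stability restates the index-1 condition. The rotation equation adds no further condition, since its linearization is a negative shift of the same operator.

With projection at the center only, the theorem is false in general. It holds for all energies precisely when the constraint is flat or, if only compatible perturbations are admitted, umbilic. All results here concern the linearized dynamics. Nonlinear convergence and time discretization have not been addressed.

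## References

[1] Q. Du and B. Shi, Convergence analysis of the discrete constrained saddle dynamics and their momentum variants, arXiv:2601.22341, 2026.

[2] W. E and X. Zhou, The gentlest ascent dynamics, Nonlinearity, 24 (2011), 1831–1842.

[3] G. Henkelman and H. Jónsson, A dimer method for finding saddle points on high dimensional potential surfaces using only first derivatives, J. Chem. Phys., 111 (1999), 7010–7022.

[4] Y. Hu and L. Grazioli, Constrained dynamics for searching saddle points on embedded Riemannian submanifolds of Euclidean space, arXiv:2601.03931, 2026.

[5] Y. Lin, J. Yin and L. Zhang, Symmetry-reduced high-index saddle dynamics for saddle point search under continuous symmetries, arXiv:2611.31930, 2026.

[6] W. Liu, Z. Xie and Y. Yuan, A constrained gentlest ascent dynamics and its applications to finding excited states of Bose–Einstein condensates, arXiv:2209.04684, 2022.

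[7] J. Nocedal and S. Wright, Numerical Optimization, 2nd ed., Springer, 2006.

[8] A. Ostrowski and H. Schneider, Some theorems on the inertia of general matrices, J. Math. Anal. Appl., 4 (1962), 72–84.

[9] J. Yin, Z. Huang and L. Zhang, Constrained high-index saddle dynamics for the solution landscape with equality constraints, arXiv:2011.13173, 2020.

[10] J. Zhang and Q. Du, Shrinking dimer dynamics and its applications to saddle point search, SIAM J. Numer. Anal., 50 (2012), 1899–1921.

[11] J. Zhang and Q. Du, Constrained shrinking dimer dynamics for saddle point search with constraints, J. Comput. Phys., 231 (2012), 4745–4758.
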